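\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,fullpage,booktabs,enumitem,tcolorbox,hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}[lemma]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[lemma]{Definition}
\newtheorem{remark}[lemma]{Remark}

\newcommand{\eps}{\varepsilon}
\newcommand{\R}{\mathbb{R}}
\newcommand{\mcD}{\mathcal{D}}
\newcommand{\mcH}{\mathcal{H}}
\newcommand{\tO}{\widetilde{O}}
\newcommand{\TV}{d_{\mathrm{TV}}}
\newcommand{\KL}{d_{\mathrm{KL}}}
\newcommand{\Ind}{\mathbf{1}}
\newcommand{\defi}{\mathrm{def}}
\DeclareMathOperator*{\Ex}{\mathbb{E}}

\title{Robustness Is Necessary and Sufficient\\ for Adaptive Data Analysis}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
How much data is needed to run $T$ adaptively chosen analyses on one sample? The answer is known for means and for worst-case estimators. We determine its leading term, up to logarithmic factors, for \emph{every} bounded functional that can be estimated from samples: $T$ adaptive analyses cost as much accuracy as $\sqrt T$ outliers.

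The main ingredient is a mechanism for arbitrary nonlinear estimators. If each estimator uses $w$ points and tolerates the erasure of an $\eps$ fraction of them, then $\tO(\sqrt T/\eps+w/\eps^2)$ samples suffice, and $\tO(w)$ suffice when $T\le\eps w$. The previous bounds were $\tO(w\sqrt T)$ and $\tO(w+\sqrt T/\eps^2)$. Conversely, every functional that an $\eps$ fraction of contamination can move requires $\widetilde\Omega(\sqrt T/\eps)$ samples. For intermediate $T$, a gap of at most $\eps^{-2/3}$ remains for general estimators. We close it for Lipschitz functions of exponentially many means, such as the best risk in a model class.
\end{abstract}

\tableofcontents

\section{Introduction}

An analyst who chooses each analysis after seeing the earlier results can overfit a dataset, even if every analysis would be sound on fresh data. \emph{Adaptive data analysis} \cite{DFHPRR15,HU14} asks how many samples a mechanism needs in order to prevent this.

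The most general answer is due to Feldman and Steinke \cite{FS17} and to Blanc \cite{Bla23}, who showed that subsampling alone achieves it. If each of $T$ analyses needs $w$ fresh points, then $\tO(w\sqrt T)$ points serve for all of them. This is optimal for the worst analyses, but not for the most common one. Estimating a mean to accuracy $\alpha$ takes $w\approx1/\alpha^2$ points, yet Gribelyuk, Lin, Lyu, Majid, Woodruff, Yu, and Zhou \cite{GLLMWYZ26} recently showed that $T$ adaptively chosen means take only $\tO(1/\alpha^2+\sqrt T/\alpha)$. So the coefficient of $\sqrt T$ is not the cost of a single analysis, and we are led to ask what it is.
\begin{quote}
\emph{Which property of an analysis determines the cost of running it adaptively?}
\end{quote}

\paragraph{Our approach.} We show that the property is \emph{robustness}, in the sense of robust statistics. The coefficient of $\sqrt T$ is $1/\eps$, where $\eps$ is the fraction of corrupted data that the analysis tolerates. A mean tolerates $\eps\approx\alpha$, while a worst-case estimator can be upset by one point, so that $\eps\approx1/w$. The two known rates are therefore instances of one rule.

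\subsection{Main results}

Throughout, $\mcD$ is an unknown distribution on a domain $X$ of unrestricted size. An \emph{estimator} is any function $A:(X\cup\{\bot\})^w\to R$, where $\bot$ marks an erased point and $R\subset\R$ is finite.

\begin{definition}[Valid answer]\label{def:valid}
An interval $I$ is \emph{$\eps$-robust} for $A$ if, with probability at least $0.6$ over $Z\sim\mcD^w$, we have $A(Z')\in I$ for every $Z'$ obtained from $Z$ by erasing at most $\eps w$ points. An answer is \emph{$\eps$-valid} if it lies in every $\eps$-robust interval.
\end{definition}

An $\eps$-valid answer thus inherits any error bound that $A$ would satisfy on a fresh sample with adversarial erasures. Nothing is assumed about the form of $A$, and the mechanism is not told the error bound. For $\eps<1/w$, an $\eps$-valid answer is an approximate median in the sense of \cite{Bla23}.

\begin{tcolorbox}[colback=white,arc=1mm,boxrule=0.25mm]
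\begin{theorem}[Robust estimators can be reused]\label{thm:main}
For every $w,T$ and $\eps\in(0,1)$, there is a mechanism that, with probability at least $0.9$, gives $\eps$-valid answers to all of $T$ adaptively chosen estimators on $w$ points. It uses
\[
n=\tO\left(w+\frac{\sqrt T}{\eps}+\min\left\{\Big(\frac{wT}{\eps}\Big)^{1/2},\Big(\frac{wT}{\eps^4}\Big)^{1/3}\right\}\right)
\]
samples. In particular $n=\tO(\sqrt T/\eps+w/\eps^2)$ always, and $n=\tO(w)$ when $T\le\eps w$.
\end{theorem}
\end{tcolorbox}

Here $\tO$ hides factors polylogarithmic in $T$, $1/\eps$, and an upper bound on $|R|$. Setting $\eps=1/(2w)$ recovers the bound $\tO(w\sqrt T)$. The only other general bound we know of is $\tO(w+\sqrt T/\eps^2)$, which follows from the results of Bassily et al.\ \cite{BNSSSU16} on low-sensitivity queries. Theorem~\ref{thm:main} improves it polynomially as soon as its second term dominates.

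Our second result says that robustness is the right parameter for each task separately. Let $F$ assign a number in $[0,1]$ to every distribution on a set $Y$. An \emph{$F$-query} is a feature map $g:X\to Y$. Its true value is $F(g(\mcD))$, where $g(\mcD)$ is the law of $g(x)$ for $x\sim\mcD$. The \emph{modulus} of $F$ is
\[
\omega_F(\eps):=\sup\{|F(P)-F(P')|:\TV(P,P')\le\eps\}.
\]
This is a classical quantity \cite{DL88}. If the data distribution may be corrupted by $\eps/2$ in total variation, then the best worst-case error achievable with unlimited data is $\omega_F(\eps)/2$.

\begin{theorem}[The cost of adaptivity for every functional]\label{thm:char}
Suppose some algorithm estimates $F(P)$ to within $\xi>0$, with probability $0.99$, from $w$ samples of any distribution $P$. Let $\eps\in(0,1)$, and consider answering $T$ adaptively chosen $F$-queries with success probability $0.9$.
\begin{enumerate}[nosep]
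\item Error $\frac12\omega_F(\eps)+3\xi$ is achievable with $\tO(\sqrt T/\eps+w^2/\eps^2)$ samples.
\item Any error smaller than $\frac12\omega_F(\eps)-2\xi$ requires $\Omega\big(\sqrt T/(\eps\log^{3/2}(2w))\big)$ samples.
\end{enumerate}
The constants do not depend on $F$, and $\tO$ hides factors polylogarithmic in $T$, $1/\eps$, and $1/\xi$.
\end{theorem}

Once $T\ge w^4/\eps^2$, the two sample sizes agree up to logarithmic factors. In that range, and up to the slack $\xi$, the best error from $n$ reused samples is the error caused by about $\eps n\approx\sqrt T$ outliers.

\paragraph{What is not proved.} The natural conjecture is that Theorem~\ref{thm:main} holds with $n=\tO(w+\sqrt T/\eps)$. Both terms are necessary (Remark~\ref{rem:tight}). We prove this bound when $T\le\eps w$ and when $T\ge w^2/\eps^2$. In between, our bound can exceed it by a factor of up to $\eps^{-2/3}$, and we do not know whether that factor can be removed. Our mechanisms are also not computationally efficient in general.

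\subsection{Applications}

\subsubsection{Functions of many means}

For a large class of analyses we obtain the conjectured bound for every $T$. A \emph{composite query} is a finite family $\mcH$ of functions $X\to[0,1]$, together with a map $\Gamma:[0,1]^{\mcH}\to[0,1]$ that is $1$-Lipschitz in the sup norm. Its true value is $\Gamma$ applied to the vector of population means. Examples include the least risk attained in a model class and, after rescaling, the gap between the least risks of two classes. The total variation distance between the laws of two discrete features is another.

\begin{theorem}[Composite queries]\label{thm:composite}
Let $p\ge1$ and $\alpha\in(0,1)$. There is a mechanism that, with probability at least $0.9$, answers $T$ adaptively chosen composite queries with $|\mcH|\le e^p$ to accuracy $\alpha$, using
\[
n=\left(\frac p{\alpha^2}+\frac{\sqrt T}\alpha\right)\cdot\mathrm{polylog}(2T/\alpha)
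\]
samples.
\end{theorem}

For these queries, subsampling gives $\tO(p\sqrt T/\alpha^2)$ and differential privacy gives $\tO((p+\sqrt T)/\alpha^2)$. The second term in Theorem~\ref{thm:composite} is necessary already for means. When $1/\alpha\le\mathrm{poly}(p)$, the first is necessary up to a logarithm already for one query, the distance to uniformity on $p$ symbols \cite{JHW18}.

\subsubsection{Low-sensitivity statistics}

\begin{corollary}\label{cor:low}
Let $w=\lceil1/\alpha^2\rceil$. Consider statistics $X^w\to[0,1]$ that change by at most $1/w$ when one point is replaced. With probability $0.9$, the expectations of $T$ adaptively chosen such statistics can be estimated to within $3\alpha$ from
\[
\tO\left(\frac1{\alpha^2}+\frac{\sqrt T}\alpha+\min\left\{\frac{\sqrt T}{\alpha^{3/2}},\frac{T^{1/3}}{\alpha^2}\right\}\right)
\]
samples.
\end{corollary}

The bound of \cite{BNSSSU16} is $\tO(\sqrt T/\alpha^2)$. Their result also allows statistics of the entire sample, which ours does not.

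\subsection{Other related work}

The closest work is \cite{GLLMWYZ26}, and we use its architecture. The sample is split into a hierarchy of reweighted blocks, neighboring blocks correct each other in unequal steps, and the top block is left alone. Cohen and Stemmer \cite{CS26} also report an $\tO(\sqrt T/\alpha+1/\alpha^4)$ mechanism due to Lyu. These results concern means. What is new here is how to correct a \emph{nonlinear} query, and the characterization that results.

We borrow several other ideas. The passage from robustness to low sensitivity through Hamming distance comes from private statistics \cite{DL09,HKMN23,AUZ23}. Our exponential reweighting is as in private multiplicative weights \cite{HR10}. We charge privacy loss only to comparisons that fire, as in the target-charging analysis of sparse vector \cite{CL23}. Feldman and Ghazi \cite{FG17} used a hybrid argument to pass from $w$-wise to unary statistical queries. Our Lemma~\ref{lem:tensor} is an entropy form of a reverse hypercontractive inequality; see \cite{MOS13}. The lower bound is the interactive fingerprinting attack \cite{Tar03,HU14,SU15}, planted inside an arbitrary functional.

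\section{Technical overview}

Every robust estimator reduces to queries $\phi:X^w\to[0,1]$ that one point can change by at most $1/r$, where $r\approx\eps w$. The average of such a query over all subsamples of $n$ points has sensitivity $1/(\eps n)$. After $T$ noisy answers, the analyst's posterior density for each point has changed by a factor of about $1\pm\beta$, where $\beta\approx\sqrt T/(\eps n)$.

A query can detect a change of size $\eps$. Preventing overfitting therefore calls for $\beta\le\eps$, which gives $n\approx\sqrt T/\eps^2$. This is unavoidable for mechanisms whose answers stay close to the empirical values \cite{NSSSU18}. To reach $\sqrt T/\eps$, we must let $\beta$ be nearly constant and then undo the overfitting.

\subsection{Tilted subsampling}

We group the points into pairs and subsample one point from each pair. A public function $f$, the \emph{tilt}, biases this choice. There are levels $0,\ldots,L$, each with its own data and its own tilt $f_j$. When two adjacent levels disagree about a query, both tilts move toward agreement, and the lower one moves twice as far. Hence $\sum_j2^jf_j=0$ at all times.

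Let $\Phi_j$ be the log-partition function of level $j$. Each correction decreases $\sum_j2^j\Phi_j$ in expectation. On the other hand, $\Phi_j$ cannot be much smaller than the population mean of $f_j$ unless the analyst has learned a great deal about level $j$. These population means cancel in the weighted sum. As a result, corrections become geometrically rarer from one level to the next, and the top level is usually never corrected. It stays accurate, and so does every level that agrees with it.

\subsection{Two ways to correct a nonlinear query}

For a mean, the query itself says which points should gain weight. A nonlinear query assigns no value to individual points. We give two remedies, one for each term of the minimum in Theorem~\ref{thm:main}.

\paragraph{Tilting entire subsamples.} We take $f$ to be a function on $X^w$ and add multiples of $\phi$ to it. The subsample then follows an arbitrary Gibbs measure, which may be very sensitive to single points. We do not try to control this sensitivity. Instead we show that leaked information lowers $\Phi_j$ at a rate governed by the sensitivity of $f$, with no dependence on $w$. That sensitivity is $O(T/r)$, so the first $r$ queries are almost free.

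\paragraph{Sacrificing a subsample.} Alternatively, we keep $f$ a function of one point. When two levels disagree, we fill all but one argument of $\phi$ with a random hybrid of their points, and we discard those points. What remains is a function of one point on which the two levels disagree by about $\eps$ in expectation. There are about $\beta^2/\eps^2$ corrections, each costing $w$ points. The requirement $n\ge w\beta^2/\eps^2$ gives $n\approx(wT/\eps^4)^{1/3}$.

\section{Notation and key definitions}

All domains are countable. A mechanism receives $n$ independent draws from $\mcD$ and answers queries one at a time. Its guarantees must hold for every domain, every $\mcD$, and every analyst, including analysts who know $\mcD$. In the upper bounds we fix the analyst's coins, so each query is a function of the earlier answers.

For $\phi:X^k\to\R$, we write $\mu(\phi):=\Ex_{Z\sim\mcD^k}[\phi(Z)]$. We call $\phi$ \emph{$\Delta$-sensitive} if changing one argument changes its value by at most $\Delta$. A \emph{coin with logit $z$} fires with probability $1/(1+e^{-z})$. We use two standard inequalities.
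\begin{itemize}[nosep]
\item Hoeffding's lemma: a random variable $\psi\in[0,1]$ satisfies $\ln\Ex[e^{t\psi}]\le t\Ex[\psi]+t^2/8$ for all $t\in\R$.
\item McDiarmid's inequality: a $\Delta$-sensitive function of $m$ independent variables is more than $\tau$ from its mean with probability at most $2e^{-2\tau^2/(m\Delta^2)}$.
\end{itemize}

\subsection{From robust estimators to low-sensitivity queries}

We derive Theorem~\ref{thm:main} from the following statement.

\begin{theorem}\label{thm:sensitive}
Let $r\in[w]$ and $\eps=r/w$. With probability at least $0.9$, one can estimate $\mu(\phi)$ to within $1/20$ for all of $T$ adaptively chosen $(1/r)$-sensitive queries $\phi:X^w\to[0,1]$, using either
\begin{enumerate}[nosep,label=(\alph*)]
\item $\tO\big(w+(wT/\eps)^{1/2}\big)$ samples, or
\item $\tO\big(w+\sqrt T/\eps+(wT/\eps^4)^{1/3}\big)$ samples.
\end{enumerate}
\end{theorem}

\begin{proof}[Proof of Theorem~\ref{thm:main} assuming Theorem~\ref{thm:sensitive}]
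Let $r=\lfloor\eps w\rfloor+1$, so that $\eps\le r/w\le1$. For a threshold $c$, let $V_c$ be the set of $Z\in X^w$ such that $A(Z')\le c$ whenever $Z'$ arises from $Z$ by at most $r-1$ erasures. Define $V_c'$ in the same way with $A(Z')>c$. A point of $V_c$ and a point of $V'_c$ differ in at least $r$ places, since otherwise erasing those places gives a contradiction. Writing $d$ for Hamming distance, set
\[
\phi_c(Z):=\min\{1,\ d(Z,V_c)/r\},
\]
with $\phi_c=1$ if $V_c$ is empty. This query is $(1/r)$-sensitive, vanishes on $V_c$, and equals $1$ on $V'_c$.

Let $I$ be an $\eps$-robust interval. If every element of $I\cap R$ is at most $c$, then $\mu(\phi_c)\le0.4$. If every element exceeds $c$, then $\mu(\phi_c)\ge0.6$.

Write $R=\{c_1<\cdots<c_{|R|}\}$ and run binary search on indices $i<i'$, starting from $(0,|R|)$. At the middle index $k$, ask $\phi_{c_k}$. Set $i\gets k$ if the answer exceeds $1/2$, and $i'\gets k$ otherwise. If all answers are accurate, then every $\eps$-robust interval always contains an element of $R$ with index greater than $i$ and one with index at most $i'$. So when $i'=i+1$, the answer $c_{i'}$ is $\eps$-valid. This takes at most $T\lceil\log_2|R|\rceil$ queries in total.

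The last sentence of Theorem~\ref{thm:main} follows from $(wT/\eps^4)^{1/3}=(w/\eps^2)^{1/3}(\sqrt T/\eps)^{2/3}$ and from part (a).
\end{proof}

\section{The mechanism and its accuracy}\label{sec:mech}

One mechanism, run in three settings, proves Theorems~\ref{thm:composite} and~\ref{thm:sensitive}. In each setting a query is a pair $(\mcH,\Gamma)$ with $|\mcH|\le h$, and its true value is $\Gamma((\mu(\phi))_{\phi\in\mcH})$. For Theorem~\ref{thm:sensitive}, $\mcH=\{\phi\}$ and $\Gamma$ is the identity. The settings differ in a width $b$ and a factor $\theta$.

\begin{center}
\begin{tabular}{llccc}
\toprule
Setting & Result & $b$ & $\theta$ & $h$\\
\midrule
(a) & Theorem~\ref{thm:sensitive}(a) & $w$ & $1$ & $1$\\
(b) & Theorem~\ref{thm:sensitive}(b) & $1$ & $\eps=r/w$ & $1$\\
(c) & Theorem~\ref{thm:composite} & $1$ & $1$ & $e^p$\\
\bottomrule
\end{tabular}
\end{center}

The remaining parameters are integers $m,L\ge1$ and a tolerance $\tau\in(0,1/2]$. In setting (b) we require $m\ge w2^L$. Put
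\[
\eta:=\theta\tau,\qquad K:=2Lh(T+2^L),\qquad\Lambda:=\ln(200K/\eta^2),\qquad\Lambda':=\ln(200T/\tau)\le\Lambda .
\]

\paragraph{Units and forecasts.} A \emph{unit} $B$ is a list of $b$ pairs of sample points. A \emph{selection} from $B$ takes one point from each pair, and $y\sim B$ denotes a uniformly random selection. For $f:X^b\to\R$, let
\[
\Phi(f,B):=\ln\Ex_{y\sim B}\big[e^{f(y)}\big].
\]
An \emph{$f$-tilted selection} is drawn from the $2^b$ selections with probability proportional to $e^{f(y)}$.

Level $j\in\{0,\ldots,L\}$ has a tilt $f_j:X^b\to\R$ and $m$ units, each of which is \emph{live} or \emph{retired}. For $\phi:X^{kb}\to[0,1]$, the \emph{forecast} $G_j(\phi)$ is the expected value of $\phi$ on the following input: draw an ordered list of $k$ distinct live units of level $j$ uniformly at random, and concatenate independent $f_j$-tilted selections from them. We write $\Phi_j$ for the average of $\Phi(f_j,B)$ over the live units of level $j$.

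\paragraph{Witnesses.} When levels $j-1$ and $j$ disagree on $\phi$, the mechanism produces a \emph{witness} $\psi:X^b\to[0,1]$. In settings (a) and (c) the witness is $\phi$ itself, and nothing is retired. In setting (b) it is produced as follows.
\begin{enumerate}[nosep]
\item Draw $i\in[w]$ uniformly. Draw uniformly random ordered lists of $i-1$ distinct live units of level $j$ and of $w-i$ distinct live units of level $j-1$. Retire all of these units.
\item Let $z_1,\ldots,z_{i-1}$ be $f_j$-tilted selections from the first list, and let $z_{i+1},\ldots,z_w$ be $f_{j-1}$-tilted selections from the second.
\item Set $\psi(x):=r\big(\phi(z_{<i},x,z_{>i})-\inf_{x'}\phi(z_{<i},x',z_{>i})\big)$.
\end{enumerate}
Since $\phi$ is $(1/r)$-sensitive, $\psi$ takes values in $[0,1]$. The full mechanism is in Figure~\ref{fig:mech}.

\begin{figure}[ht]
\begin{tcolorbox}[colback=white,arc=1mm,boxrule=0.25mm]
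\textbf{Input:} $n=2bm(L+1)$ points, split into $L+1$ levels of $m$ units. Initially all units are live, all tilts are $0$, and $W=0$.

\smallskip
For each query $(\mcH,\Gamma)$:
\begin{enumerate}[nosep]
\item \textbf{Compare.} Go through the triples $(j,\phi,s)\in[L]\times\mcH\times\{\pm1\}$ in a fixed order. For each, let $v=s\,(G_j(\phi)-G_{j-1}(\phi))$ and toss a coin with logit $\Lambda(v/\tau-2)$. As soon as a coin fires, go to step 2. If none fires, go to step 3.
\item \textbf{Correct.} Produce a witness $\psi$ for the triple that fired, and set
\[
f_{j-1}\gets f_{j-1}+2\eta s\psi,\qquad f_j\gets f_j-\eta s\psi,\qquad W\gets W+2^j .
\]
If $W\ge2^L$, halt with failure. Otherwise restart step 1.
\item \textbf{Answer.} Let $V=\Gamma((G_0(\phi))_{\phi\in\mcH})$. For $c=0,\tau,2\tau,\ldots$ with $c\le1$, toss a coin with logit $\Lambda'(c-V)/\tau$. Stop and output $c$ as soon as one fires. If none fires, output $1$.
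\end{enumerate}
\end{tcolorbox}
\caption{The tilted subsampling mechanism.}\label{fig:mech}
\end{figure}

We call a correction between levels $j-1$ and $j$ a \emph{$j$-correction}. The following facts hold in every execution.
\begin{enumerate}[nosep,label=(F\arabic*)]
\item By the halting rule, there are at most $2^{L-j}$ $j$-corrections, and at most $2^{L-1}$ corrections in all. So step 1 tosses at most $K$ coins in total.
\item Every level keeps at least $m/2$ live units. In setting (b), this is because each correction retires fewer than $w$ units.
\item With the tilts and the live sets fixed, replacing one unit changes the forecast of any $\phi\in\mcH$ by at most $2/(\theta m)$. In setting (b), the unit is drawn with probability at most $2w/m$, and it then affects $\phi$ by at most $1/r$.
\item Each tilt is a combination of witnesses whose coefficients have absolute sum at most $2^L$. So it is $2^L$-sensitive, and in setting (a) it is $(2^L/r)$-sensitive.
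\end{enumerate}

By (F3), one unit changes a logit by at most $\sigma$ in step 1 and by at most $\sigma'$ in step 3, where
\[
\sigma:=\frac{2\Lambda}{\eta m},\qquad\sigma':=\frac{2\Lambda'}{\eta m}\le\sigma .
\]
We also define
\[
\beta_j^2:=2^{L-j+1}\sigma^2+\Ind[j=0]\,T\sigma'^2,\qquad q_0:=\big\lceil4\ln(10^4\,2^L/\eta^2)\big\rceil,
\]
and we let $\kappa:=640(1+2^L/r)$ in setting (a) and $\kappa:=640$ otherwise. The parameters are \emph{admissible} if
\begin{align}
\kappa\big(2^{-L}T\sigma'^2+4L\sigma^2\big)&\le\eta^2/100,\label{eq:adm1}\\
\text{and, in settings (b) and (c),}\qquad\beta_0&\le1/(5q_0).\label{eq:adm2}
\end{align}
Condition \eqref{eq:adm1} implies $\sigma\le\eta/500$.

The \emph{deficit} of level $j$ is $\defi_j:=\mu(f_j)-\Phi_j$, evaluated when the interaction ends or the mechanism halts. If the tilt were independent of the data, its expectation would be at most $0$ by Jensen's inequality. The next lemma, proved in Section~\ref{sec:deficit}, bounds what adaptivity can add.

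\begin{lemma}[Deficits are small]\label{lem:deficit}
For admissible parameters and every $j$, we have $\Ex[\defi_j]\le\kappa\beta_j^2+\eta^2/1000$.
\end{lemma}

\begin{lemma}[Accuracy]\label{lem:accuracy}
For admissible parameters, with probability at least $0.9$ the mechanism does not halt and answers all $T$ queries to within $6L\tau$.
\end{lemma}

We first derive the theorems by choosing the parameters.

\begin{proof}[Proof of Theorems~\ref{thm:composite} and~\ref{thm:sensitive} assuming Lemma~\ref{lem:accuracy}]
Let $\tau=\alpha/(6L)$, with $\alpha=1/20$ in settings (a) and (b). The quantities $\Lambda,\Lambda',q_0,\kappa$ do not depend on $m$. Below, $M$ is a sufficiently large polylogarithmic factor.

\emph{Setting (a).} Take $L=\lceil\log_2(2T)\rceil$, so that $\kappa=O(1+T/r)$. Condition \eqref{eq:adm1} holds once $5L\kappa\sigma^2\le\tau^2/100$, and so for $m=\lceil M\sqrt{1+T/r}\,\rceil$. Then $n=2wm(L+1)=\tO(w+\sqrt{wT/\eps})$.

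\emph{Setting (b).} If $wT\le\eps^{-2}$, use fresh data for each query. This takes $\tO(wT)$ samples, and $wT\le(wT/\eps^4)^{1/3}$. Otherwise,
\[
m_0:=w+\sqrt T/\eps+(wT/\eps^4)^{1/3}\ge\eps^{-2}.
\]
Let $L$ be the least positive integer with $2^L\ge T/(\eps^4m_0^2)$. Then $2^L\le2+2T/(\eps^4m_0^2)$, which gives $2^L\le4T$ and $w2^L\le4m_0$. Take $m=\lceil Mm_0\rceil$, which is at least $w2^L$. Then $\sigma'\le\sigma=\tO(1)/(M\eps m_0)$, so
\[
2^{-L}T\sigma'^2\le\frac{\tO(\eps^2)}{M^2},\qquad\sigma^2\le\frac{\tO(\eps^2)}{M^2},\qquad\beta_0^2\le9T\sigma^2\le\frac{\tO(1)}{M^2}.
\]
Since $\eta=\eps/(120L)$, the parameters are admissible, and $n=\tO(m_0)$.

\emph{Setting (c).} Take $L=\lceil\log_2(2/\alpha^2)\rceil$ and $m=\lceil M(p/\alpha^2+\sqrt T/\alpha)\rceil$. Here $\Lambda=\tO(p)$ and $\Lambda'=\tO(1)$, so $\sigma\le\tO(\alpha)/M$ and $\sigma'\le\tO(1)/(M\sqrt T)$. The left side of \eqref{eq:adm1} is at most $\tO(\alpha^2)/M^2$, and $\beta_0^2\le\tO(1)/M^2$. So the parameters are admissible, and $n=\tO(m)$.
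\end{proof}

\subsection{Witnesses preserve disagreement}

\begin{lemma}\label{lem:witness}
Fix the sample and the history up to a moment when $(j,\phi,s)$ fires. Let primes denote quantities computed after the witness is produced and before the tilts change. Then $\Ex[\Phi'_k]=\Phi_k$ for every level $k$, and
\[
\Ex\big[G'_j(\psi)-G'_{j-1}(\psi)\big]=\theta\,\big(G_j(\phi)-G_{j-1}(\phi)\big).
\]
\end{lemma}

\begin{proof}
Only setting (b) needs an argument. Given $i$, the units that remain live in a level form a uniformly random subset of a fixed size. This gives the first claim.

For $0\le i\le w$, let $H_i$ be the expectation of $\phi$ when its first $i$ arguments are tilted selections from distinct random live units of level $j$, and the others are drawn in the same way from level $j-1$. Here ``live'' refers to the state before retirement. Then $H_w=G_j(\phi)$ and $H_0=G_{j-1}(\phi)$.

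The forecast $G'_j(\psi)$ fills argument $i$ from a uniformly random remaining unit of level $j$, which produces the experiment defining $H_i$. Likewise $G'_{j-1}(\psi)$ produces the experiment defining $H_{i-1}$. The infimum in the definition of $\psi$ cancels in the difference. So given $i$, the expected difference is $r(H_i-H_{i-1})$. Averaging over $i$ gives $(r/w)(H_w-H_0)$.
\end{proof}

\subsection{Proof of Lemma~\ref{lem:accuracy} assuming Lemma~\ref{lem:deficit}}

\begin{proof}
\emph{The mechanism rarely halts.} Let $\Psi:=\sum_j2^j\Phi_j$, which is initially $0$. Hoeffding's lemma, applied to an $f$-tilted selection $y$ from $B$, gives
\[
\Phi(f+t\psi,B)\le\Phi(f,B)+t\Ex[\psi(y)]+t^2/8 .
\]
Combine this with Lemma~\ref{lem:witness}. Given the sample and the history, a $j$-correction triggered at value $v$ changes $\Psi$ in expectation by at most
\[
-2^j\eta\theta v+2^{j-1}\frac{(2\eta)^2}8+2^j\frac{\eta^2}8=2^j\Big(-\eta\theta v+\frac38\eta^2\Big).
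\]
If $v\ge\tau$, this is at most $-\frac58\eta^22^j$. If $-1\le v<\tau$, it exceeds that bound by at most $2^j(\eta+\eta^2)\le2^L$. A coin with $v<\tau$ fires with probability at most $e^{-\Lambda}$, and there are at most $K$ comparisons. Summing over all steps, at the end of the interaction
\[
\Ex[\Psi]\le-\tfrac58\eta^2\Ex[W]+2^LKe^{-\Lambda}=-\tfrac58\eta^2\Ex[W]+2^L\eta^2/200 .
\]

Every correction preserves $\sum_j2^jf_j=0$. Hence $\Psi=-\sum_j2^j\defi_j$ at the end. By Lemma~\ref{lem:deficit} and \eqref{eq:adm1},
\[
-\Ex[\Psi]\le\kappa\big(T\sigma'^2+(L+1)2^{L+1}\sigma^2\big)+\frac{2^{L+1}\eta^2}{1000}\le0.012\cdot2^L\eta^2 .
\]
The two displays give $\Ex[W]\le0.03\cdot2^L$. By Markov's inequality, the mechanism halts with probability at most $0.03$.

\emph{The top level is accurate.} Consider a variant of the mechanism in which coins with $j=L$ never fire. The variant does not use level $L$, so its queries are independent of that level's data. With $f_L=0$ and all units live, $G_L(\phi)$ has mean $\mu(\phi)$. By (F3) and McDiarmid's inequality, all of the at most $Th$ functions in the variant's queries satisfy $|G_L(\phi)-\mu(\phi)|\le\tau$, except with probability $2The^{-\eta^2m/2}$. This is at most $0.01$, because $\eta^2m=2\Lambda\eta/\sigma\ge1000\Lambda$.

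Run the variant and the real mechanism with the same randomness. They agree until the first $L$-correction, which halts the real mechanism. So, outside an event of probability $0.01$, every execution that does not halt has $|G_L(\phi)-\mu(\phi)|\le\tau$ throughout.

\emph{The answers are accurate.} Except with probability $Ke^{-\Lambda}\le0.01$, every comparison with $v\ge3\tau$ fires. Then, whenever step 3 is reached, adjacent forecasts differ by at most $3\tau$ on all of $\mcH$. Since $\Gamma$ is $1$-Lipschitz, $V$ is within $(3L+1)\tau$ of the true value.

Except with probability $(2T/\tau)e^{-\Lambda'}=0.01$, every coin tossed in step 3 with $c\ge V+\tau$ fires, and none with $c\le V-\tau$ does. Then the output is within $2\tau$ of $V$. The total error is at most $(3L+3)\tau\le6L\tau$, and the total failure probability is at most $0.06$.
\end{proof}

\section{From small leakage to small deficit}\label{sec:deficit}

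We now prove Lemma~\ref{lem:deficit}. The \emph{transcript} records the outcomes of all coins. In setting (b) it also records, for each witness, the index $i$, the positions of the retired units, and the points $z$. The transcript determines the answers, the queries, the tilts, and the live sets.

Fix one unit $B$ of level $j$, and condition on the contents of all other units. Let $\pi$ be the transcript, stopped if and when $B$ is chosen for retirement, before any point is selected from it. Let $P_B$ be the law of $\pi$ given $B$. Define
\[
\bar P:=\Ex_{B'\sim\mcD^{2b}}[P_{B'}],\qquad\ell(B,\pi):=P_B(\pi)/\bar P(\pi).
\]
Then $\ell(\cdot,\pi)$ is the posterior density of $B$ with respect to $\mcD^{2b}$. We write $\Ex_0$ for expectation over independent $B\sim\mcD^{2b}$ and $\pi\sim\bar P$.

The proof has three ingredients. The first controls the posterior density.

\begin{lemma}[Leakage]\label{lem:leak}
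If $1\le|q|\le1/(5\sigma)$, then $\Ex_0[\ell^q]\le\exp(5q^2\beta_j^2)$.
\end{lemma}

The other two say that the freedom to choose within each pair compensates for a distorted posterior.

\begin{lemma}[One pair]\label{lem:pair}
Let $f:X\to\R$ be $\Delta$-sensitive, and let $\ell$ be a probability density with respect to $\mcD^2$. Then, for $B\sim\mcD^2$,
\[
\Ex\big[\ell\cdot(\mu(f)-\Phi(f,B))\big]\le\Ex\Big[6\min\{(\ell-1)^2,\tfrac19\}+\Delta\,\big(|\ell-1|-\tfrac13\big)_+\Big].
\]
\end{lemma}

\begin{lemma}[Many pairs]\label{lem:tensor}
Let $f:X^b\to\R$ be $\Delta$-sensitive, and let $P$ be any distribution on units. Then
\[
\Ex_{B\sim P}\big[\mu(f)-\Phi(f,B)\big]\le(16+8\Delta)\,\KL(P\,\|\,\mcD^{2b}).
\]
\end{lemma}

\begin{proof}[Proof of Lemma~\ref{lem:deficit} assuming Lemmas~\ref{lem:leak}--\ref{lem:tensor}]
The deficit is a sum over the $m$ units of level $j$. The term of $B$ is $\mu(f_j)-\Phi(f_j,B)$ times a weight. The weight is $0$ if $B$ is retired, and otherwise it is the reciprocal of the number of live units. It is a function of $\pi$, and by (F2) it is at most $2/m$. When it is nonzero, $\pi$ is the whole transcript and determines $f_j$.

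We may therefore condition on $\pi$ and apply Lemma~\ref{lem:pair} or Lemma~\ref{lem:tensor} to the posterior of $B$. Both bounds are nonnegative, so we may then replace the weight by $2/m$. It suffices to show, for each unit, that the expectation of the bound is at most $\frac12(\kappa\beta_j^2+\eta^2/1000)$.

In setting (a), use Lemma~\ref{lem:tensor} with $\Delta=2^L/r$, from (F4). Since $\Ex_0[\ell]=1$ and $\sigma\le1/10$, Jensen's inequality and Lemma~\ref{lem:leak} bound the expected divergence by
\[
\textstyle\Ex_0[\ell\ln\ell]\le\ln\Ex_0[\ell^2]\le20\beta_j^2 .
\]
Finally, $20(16+8\Delta)\le\kappa/2$.

In settings (b) and (c), use Lemma~\ref{lem:pair} with $\Delta=2^L$. By \eqref{eq:adm2}, we have $\sigma\le\beta_j\le\beta_0\le1/(5q_0)$. Lemma~\ref{lem:leak} gives $\Ex_0[(\ell-1)^2]\le e^{20\beta_j^2}-1\le40\beta_j^2$. For the other term we use
\[
\big(|\ell-1|-\tfrac13\big)_+\le(3\ell/4)^{q_0}+(3\ell/2)^{-q_0}.
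\]
Indeed, if $\ell\ge4/3$ then $\ell-4/3\le(3\ell/4)^2\le(3\ell/4)^{q_0}$, and if $\ell\le2/3$ then the second summand is at least $1$. By Lemma~\ref{lem:leak} with $q=\pm q_0$, the right side has expectation at most $2e^{1/5}(3/4)^{q_0}\le3e^{-q_0/4}$. The expected bound is thus at most $240\beta_j^2+3\eta^2/10^4$, as required.
\end{proof}

\subsection{Proof of Lemma~\ref{lem:leak}}

\begin{proof}
Fix two values $B,B'$ of the unit. In the probability of a stopped transcript, the only factors that depend on this value come from coins. These are the comparisons involving level $j$ and, if $j=0$, the coins of step 3. In particular, $P_B$ and $P_{B'}$ have the same support.

Consider one such coin, given the preceding transcript. Suppose it fires with probability $\rho$ under $B'$, and that its logit under $B$ is larger by $a$. Then $|a|\le\bar\sigma$, where $\bar\sigma$ is $\sigma$ or $\sigma'$ according to the type of the coin. Let $E$ be the indicator that it fires, and let $g(t):=\ln(1-\rho+\rho e^t)$. The coin contributes $aE-g(a)$ to $\ln(P_B/P_{B'})$. For $|t|\le1$,
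\[
\rho t\le g(t)\le\rho(e^t-1)\le\rho(t+t^2).
\]
Put $u:=|q|\bar\sigma\le1/5$. For either sign of $q$, these bounds and $|q|\ge1$ give $q\,g(a)\ge\rho(qa-u^2)$. Since $|qa-5u^2|\le2u$, they also give $g(qa-5u^2)\le\rho(qa-u^2)$. So under $B'$,
\[
\Ex\Big[e^{q(aE-g(a))-5u^2E}\Big]=e^{g(qa-5u^2)-q\,g(a)}\le1 .
\]
The running product of these exponentials is therefore a supermartingale under $P_{B'}$.

By (F1), at most $2^{L-j+1}$ comparisons involving level $j$ fire. At most $T$ coins fire in step 3. So the sum of $u^2E$ over all relevant coins is at most $q^2\beta_j^2$ on every transcript. It follows that
\[
\sum_\pi P_B(\pi)^qP_{B'}(\pi)^{1-q}\le e^{5q^2\beta_j^2}.
\]
For $|q|\ge1$, the function $y\mapsto y^{1-q}$ is convex on $(0,\infty)$. Averaging over $B'$ thus gives the same bound with $\bar P$ in place of $P_{B'}$. Averaging over $B$ completes the proof.
\end{proof}

\subsection{Proof of Lemma~\ref{lem:pair}}

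\begin{proof}
Subtracting a constant from $f$ changes neither side, so assume $\mu(f)=0$. Then $|f|\le\Delta$ and $|\Phi|\le\Delta$. For $B=(x,x')$, write $t=f(x)/2$ and $t'=f(x')/2$. These are independent with mean zero, and
\[
\Phi(f,B)=t+t'+\ln\cosh(t-t').
\]
Let $u$ be $\ell-1$ clipped to $[-\frac13,\frac13]$. By Jensen's inequality, $\Ex[\ln\cosh(t-t')]$ is at least $\Ex[\ln\cosh t]=\Ex[\ln\cosh t']$. Since $1+u\ge\frac23$ and $\ln\cosh\ge0$,
\[
\Ex[(1+u)\Phi]\ge\Ex\big[ut+\tfrac13\ln\cosh t\big]+\Ex\big[ut'+\tfrac13\ln\cosh t'\big].
\]
For $|v|\le1$, the convex conjugate of $\ln\cosh$ satisfies
\[
\sup_t\,(vt-\ln\cosh t)=\tfrac{1+v}2\ln(1+v)+\tfrac{1-v}2\ln(1-v)\le v^2 .
\]
Taking $v=-3u$ shows that each integrand above is at least $-3u^2$. So $\Ex[(1+u)\Phi]\ge-6\Ex[u^2]$. The lemma follows because $|\ell\Phi-(1+u)\Phi|\le\Delta(|\ell-1|-\frac13)_+$.
\end{proof}

\subsection{Proof of Lemma~\ref{lem:tensor}}

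\begin{proof}
Assume the divergence is finite, and induct on $b$.

For $b=1$, let $\ell$ be the density of $P$, and let $\chi:=\ell\ln\ell-\ell+1$. The mean of $\chi$ under $\mcD^2$ is the divergence. Taylor's theorem gives $\chi\ge(\ell-1)^2/(2\max\{\ell,1\})$. If $|\ell-1|\le\frac13$, then $(\ell-1)^2\le\frac83\chi$. Otherwise $|\ell-1|\le8\chi$, and in particular $\frac19\le\frac83\chi$. In both cases the integrand on the right side of Lemma~\ref{lem:pair} is at most $(16+8\Delta)\chi$.

For $b>1$, write $B=(B^-,B_b)$, where $B_b$ is the last pair. Given $B^-$, define $f^*(x):=\Phi(f(\cdot,x),B^-)$. This function is $\Delta$-sensitive, and $\Phi(f,B)=\Phi(f^*,B_b)$. The case $b=1$ gives
\[
\Ex\big[\Phi(f,B)\mid B^-\big]\ge\mu(f^*)-(16+8\Delta)\,\KL\big(P_{B_b\mid B^-}\,\big\|\,\mcD^2\big).
\]
Let $\bar f:=\Ex_{x\sim\mcD}[f(\cdot,x)]$. Since $\Phi$ is convex in its first argument, $\mu(f^*)\ge\Phi(\bar f,B^-)$. The function $\bar f$ is $\Delta$-sensitive and has mean $\mu(f)$. Apply the inductive hypothesis to $\bar f$ and the law of $B^-$, and add the two divergences by the chain rule.
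\end{proof}

\section{A lower bound for every non-robust task}

The following lemma plants a fingerprinting attack between any two nearby distributions.

\begin{lemma}\label{lem:lower}
Let $P_0,P_1$ be distributions on $Y$ with $\TV(P_0,P_1)\le\eps$. Let $P_u:=(1-u)P_0+uP_1$ and $\gamma\in(0,1/3]$. Consider a mechanism with $n$ samples that replies to $T$ adaptively chosen maps $g_t:X\to Y$ with bits $a_t$. Suppose that, with probability at least $0.9$, the following holds for all $t$: if $g_t(\mcD)=P_u$, then $a_t=0$ when $u\le\gamma$, and $a_t=1$ when $u\ge1-\gamma$. Then
\[
n=\Omega\left(\frac{\sqrt T}{\eps\log^{3/2}(1/\gamma)}\right).
\]
\end{lemma}

\begin{proof}
Put $\lambda:=\ln(4/\gamma)$ and $\zeta:=\sqrt{T\ln(40/\gamma)/2}$. A single query already distinguishes $P_0^n$ from $P_1^n$, so $\eps n\ge0.8$. We may therefore assume $T\ge6(\lambda+1)$.

\emph{The distribution.} Write $P_0=(1-\eps)C+\eps E_0$ and $P_1=(1-\eps)C+\eps E_1$ for distributions $C,E_0,E_1$. Take $N\ge4n/\gamma$ users, and give user $i$ a uniformly random key $k_i\in\{0,1\}^T$. With probability $1-\eps$, a record from $\mcD$ is $(\star,y)$ with $y\sim C$. Otherwise it is $(i,k_i,y_0,y_1)$, where $i\in[N]$ is uniform, $y_0\sim E_0$, and $y_1\sim E_1$. Let $J$ be the set of users who appear in the sample. Then $\Ex|J|\le\eps n$.

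\emph{The analyst.} Every user has a score, initially $0$, and is \emph{accused} once the score exceeds $\zeta$. Round $t$ proceeds as follows.
\begin{enumerate}[nosep]
\item Draw $z_t\in\R$ with density $e^{-(|z|-\lambda)_+}/(2\lambda+2)$, and let $\rho_t:=1/(1+e^{-z_t})$.
\item Draw independent bits $c_{t,i}$ with mean $\rho_t$. Let $d_{t,i}:=c_{t,i}$ if $i$ is not accused, and $d_{t,i}:=0$ otherwise. Let $e_{t,i}:=d_{t,i}\oplus k_i(t)$.
\item Submit the map $g_t(\star,y):=y$ and $g_t(i,k,y_0,y_1):=y_{e_{t,i}\oplus k(t)}$.
\item On receiving $a_t$, add $a_t(c_{t,i}-\rho_t)$ to the score of each user $i$ who is not accused.
\end{enumerate}
Then $g_t(\mcD)=P_{u_t}$, where $u_t=\frac1N\sum_id_{t,i}$.

Condition on the sample and on the earlier rounds. For $i\notin J$, the key bit $k_i(t)$ has not yet been used. So the bits $e_{t,i}$ with $i\notin J$ are uniform and independent of $z_t$ and of all the $c_{t,i}$. Consequently $a_t$ is a randomized function of the bits $c_{t,i}$ with $i\in J_t$, where $J_t$ is the set of users in $J$ who are not yet accused.

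\emph{Errors are unlikely.} Call round $t$ an \emph{error} if $z_t>\lambda$ and $a_t=0$, or if $z_t<-\lambda$ and $a_t=1$.

The score of a user outside $J$ is a martingale. Given $\rho_t$ and $a_t$, its increment has mean zero and lies in an interval of length $1$. By the maximal Azuma--Hoeffding inequality, such a user is ever accused with probability at most $e^{-2\zeta^2/T}=\gamma/40$. So with probability at least $0.9$, at most $\gamma N/4$ of them are accused. Also $|J|\le\gamma N/4$. For $N$ large enough, with probability at least $0.9$ we have $|\frac1N\sum_ic_{t,i}-\rho_t|\le\gamma/4$ for all $t$.

On these events, $z_t>\lambda$ implies $u_t\ge1-\gamma$, and $z_t<-\lambda$ implies $u_t\le\gamma$. The mechanism's guarantee holds for every choice of keys. Hence, with probability at least $0.7$, no round is an error.

\emph{The scores in $J$ grow.} Condition again on the sample and the earlier rounds, and let $\bar a(z):=\Ex[a_t\mid z_t=z]$. Differentiating the product Bernoulli law gives
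\[
\bar a'(z)=\Ex\Big[a_t\sum_{i\in J_t}(c_{t,i}-\rho_t)\ \Big|\ z_t=z\Big].
\]
So the total score of $J$ increases in expectation by $\Ex[\bar a'(z_t)]$. Integrating by parts,
\[
\Ex[\bar a'(z_t)]=\Ex\big[a_t\,(\Ind[z_t>\lambda]-\Ind[z_t<-\lambda])\big]=\frac1{2\lambda+2}-\Pr[\text{round $t$ is an error}].
\]
Sum this over the rounds up to and including the first error, or over all $T$ rounds if there is none. No score ever exceeds $\zeta+1$, so
\[
\eps n(\zeta+1)\ge\frac{0.7\,T}{2\lambda+2}-1\ge\frac{0.35\,T}{2\lambda+2}.
\]
Substituting the values of $\lambda$ and $\zeta$ proves the lemma.
\end{proof}

\begin{remark}[The first two terms of Theorem~\ref{thm:main} are necessary]\label{rem:tight}
Let $\eps\le1/10$ and $w\ge2/\eps$. Apply Lemma~\ref{lem:lower} with $\gamma=1/10$ to Bernoulli distributions with means $0$ and $10\eps$. Use the estimator that reports whether more than $4\eps w$ of its points map to $1$. By Markov's and Chebyshev's inequalities, $\{0\}$ is $\eps$-robust when $u\le\gamma$, and $\{1\}$ is $\eps$-robust when $u\ge1-\gamma$. So $n=\Omega(\sqrt T/\eps)$.

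For $n=\Omega(w)$, let the records be random evaluations $(x,Q(x))$ of a random polynomial $Q$ of degree at most $\lfloor w/2\rfloor$ over a large field of characteristic $2$. Ask for one bit of $Q(0)$. Interpolation recovers it despite the erasures, whereas $\lfloor w/2\rfloor$ evaluations at nonzero points reveal nothing about it.
\end{remark}

\section{Applications}

\subsection{Arbitrary functionals: Proof of Theorem~\ref{thm:char}}

\begin{proof}
Let $A_0$ be the algorithm in the hypothesis.

\emph{Upper bound.} Let $w':=50w^2$, let $Z\sim P^{w'}$, and let $\hat P$ be the empirical distribution of $Z$. Run $A_0$ on $w$ entries of $Z$ drawn with replacement. Given $Z$, its output is within $\xi$ of $F(\hat P)$ with probability $0.99$. The $w$ indices are distinct with probability at least $0.99$. In that case the input has law $P^w$, and the output is within $\xi$ of $F(P)$ with probability $0.99$. Hence
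\[
\Pr\big[|F(\hat P)-F(P)|\le2\xi\big]\ge0.97 .
\]

Define an estimator $A$ on $w'$ points as follows. Let $\hat P'$ be the empirical distribution of the points that are not erased. Take the midpoint of the infimum and supremum of
\[
\{F(Q):\TV(Q,\hat P')\le\eps/2\},
\]
and round it down to a multiple of $\xi$. This set has diameter at most $\omega_F(\eps)$. If at most $\eps w'/2$ points are erased, it contains $F(\hat P)$. So the interval of radius $\frac12\omega_F(\eps)+3\xi$ around $F(P)$ is $(\eps/2)$-robust for $A$.

Given a query $g$, submit to the mechanism of Theorem~\ref{thm:main} the estimator that applies $g$ to every point that is not erased and then runs $A$. This uses $\tO(\sqrt T/\eps+w'/\eps^2)$ samples.

\emph{Lower bound.} Suppose a mechanism achieves error $\alpha<\frac12\omega_F(\eps)-2\xi$. Choose $P_0,P_1$ with $\TV(P_0,P_1)\le\eps$ and $F(P_1)-F(P_0)>2\alpha+4\xi$. Let $\gamma:=1/(3w)$.

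For $u\le\gamma$ we have $\TV(P_u^w,P_0^w)\le1/3$. So on samples from $P_u$, the output of $A_0$ is with positive probability within $\xi$ of both $F(P_u)$ and $F(P_0)$. Hence $|F(P_u)-F(P_0)|\le2\xi$. In the same way, $|F(P_u)-F(P_1)|\le2\xi$ for $u\ge1-\gamma$. Comparing each answer with $\frac12(F(P_0)+F(P_1))$ therefore gives a mechanism to which Lemma~\ref{lem:lower} applies.
\end{proof}

\subsection{Low-sensitivity statistics: Proof of Corollary~\ref{cor:low}}

\begin{proof}
Turn a statistic $\phi$ into an estimator by replacing erased points with a fixed element of $X$, evaluating $\phi$, and rounding down to a multiple of $\alpha$. By McDiarmid's inequality, $|\phi(Z)-\mu(\phi)|\le\alpha$ with probability at least $1-2e^{-2}>0.6$. Replacing at most $\alpha w$ points moves $\phi$ by at most $\alpha$. So the interval $\mu(\phi)\pm3\alpha$ is $\alpha$-robust. Now apply Theorem~\ref{thm:main} with $\eps=\alpha$.
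\end{proof}

\begin{thebibliography}{GLLMWYZ26}

\bibitem[AUZ23]{AUZ23} H.~Asi, J.~Ullman, and L.~Zakynthinou. From robustness to privacy and back. \emph{ICML}, 2023.

\bibitem[Bla23]{Bla23} G.~Blanc. Subsampling suffices for adaptive data analysis. \emph{STOC}, 2023. arXiv:2302.08661.

\bibitem[BNSSSU16]{BNSSSU16} R.~Bassily, K.~Nissim, A.~Smith, T.~Steinke, U.~Stemmer, and J.~Ullman. Algorithmic stability for adaptive data analysis. \emph{STOC}, 2016.

\bibitem[CL23]{CL23} E.~Cohen and X.~Lyu. The target-charging technique for privacy analysis across interactive computations. \emph{NeurIPS}, 2023.

\bibitem[CS26]{CS26} E.~Cohen and U.~Stemmer. No escape from the quadratic barrier: Adaptive attacks on linear $\ell_2$ sketches. arXiv:2610.25008, 2026.

\bibitem[DFHPRR15]{DFHPRR15} C.~Dwork, V.~Feldman, M.~Hardt, T.~Pitassi, O.~Reingold, and A.~Roth. Preserving statistical validity in adaptive data analysis. \emph{STOC}, 2015.

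\bibitem[DL88]{DL88} D.~Donoho and R.~Liu. The ``automatic'' robustness of minimum distance functionals. \emph{Annals of Statistics}, 1988.

\bibitem[DL09]{DL09} C.~Dwork and J.~Lei. Differential privacy and robust statistics. \emph{STOC}, 2009.

\bibitem[FG17]{FG17} V.~Feldman and B.~Ghazi. On the power of learning from $k$-wise queries. \emph{ITCS}, 2017.

\bibitem[FS17]{FS17} V.~Feldman and T.~Steinke. Generalization for adaptively-chosen estimators via stable median. \emph{COLT}, 2017.

\bibitem[GLLMWYZ26]{GLLMWYZ26} E.~Gribelyuk, H.~Lin, X.~Lyu, M.~Majid, D.~Woodruff, H.~Yu, and S.~Zhou. Adaptive data analysis and adversarial robustness on insertion-deletion streams. arXiv:2611.08699, 2026.

\bibitem[HKMN23]{HKMN23} S.~Hopkins, G.~Kamath, M.~Majid, and S.~Narayanan. Robustness implies privacy in statistical estimation. \emph{STOC}, 2023.

\bibitem[HR10]{HR10} M.~Hardt and G.~Rothblum. A multiplicative weights mechanism for privacy-preserving data analysis. \emph{FOCS}, 2010.

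\bibitem[HU14]{HU14} M.~Hardt and J.~Ullman. Preventing false discovery in interactive data analysis is hard. \emph{FOCS}, 2014.

\bibitem[JHW18]{JHW18} J.~Jiao, Y.~Han, and T.~Weissman. Minimax estimation of the $L_1$ distance. \emph{IEEE Transactions on Information Theory}, 2018.

\bibitem[MOS13]{MOS13} E.~Mossel, K.~Oleszkiewicz, and A.~Sen. On reverse hypercontractivity. \emph{Geometric and Functional Analysis}, 2013.

\bibitem[NSSSU18]{NSSSU18} K.~Nissim, A.~Smith, T.~Steinke, U.~Stemmer, and J.~Ullman. The limits of post-selection generalization. \emph{NeurIPS}, 2018.

\bibitem[SU15]{SU15} T.~Steinke and J.~Ullman. Interactive fingerprinting codes and the hardness of preventing false discovery. \emph{COLT}, 2015.

\bibitem[Tar03]{Tar03} G.~Tardos. Optimal probabilistic fingerprint codes. \emph{STOC}, 2003.

\end{thebibliography}

\end{document}
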